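\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\newcommand{\unsat}{\operatorname{unsat}}

\title{Classifying balanced quantified variants of $k$-SAT and \textsc{Not-All-Equal} $k$-SAT by their numbers of variable appearances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An instance of \textsc{Balanced} $\forall\exists$ $k$-SAT-$(s_1,s_2,t_1,t_2)$ has equally many universal and existential variables and exactly $k$ distinct variables per clause. Each universal variable appears $s_1$ times unnegated and $s_2$ times negated, and each existential variable appears $t_1$ times unnegated and $t_2$ times negated. For $k=3$, the problem is known to be $\Pi_2^P$-complete for $(1,1,2,2)$ and $(2,2,2,2)$. In the first part of this paper, we determine its complexity for every $k\ge3$ and every quadruple with $s_1+s_2\ge1$. It is in P unless $t_1t_2\ge2$ and
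\[
s_1+s_2+t_1+t_2<k\bigl(\max\{t_1,t_2\}+\min\{s_1,s_2,t_1,t_2\}\bigr),
\]
in which case it is $\Pi_2^P$-complete if $s_1s_2>0$ and NP-complete if $s_1s_2=0$. For the same range of parameters, we classify the monotone version and the versions without balance. In the second part, we do the same for monotone $\forall\exists$ \textsc{Not-All-Equal} $k$-SAT. Formulas may repeat a clause, but we use this only in some balanced monotone cases with $k=3$. All our hardness results hold with a constant gap, which answers a question of D\"ocker, Dorn, Linz, and Semple on approximation.
\end{abstract}

\section{Introduction}

Reductions from satisfiability are easiest to design when the formula is regular, and much work has gone into finding out how much regularity one can ask for. Suppose that each clause has three distinct variables. Tovey~\cite{tovey} showed that 3-SAT is trivial with at most three appearances per variable and NP-complete with at most four. Hardness persists if each variable appears exactly twice with each sign~\cite{berman}, or exactly three times unnegated and once negated~\cite{darmann}.

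On the second level of the polynomial hierarchy, the role of 3-SAT is played by $\forall\exists$ 3-SAT~\cite{stockmeyer}. Haviv, Regev, and Ta-Shma~\cite{haviv} proved that this problem is $\Pi_2^P$-hard to approximate when the number of appearances is bounded. They noted that hardness survives upper bounds of two for universal and three for existential variables. D\"ocker, Dorn, Linz, and Semple~\cite{ddls} then prescribed the exact numbers $s_1,s_2$ of unnegated and negated appearances of each universal variable, and the corresponding numbers $t_1,t_2$ for each existential variable. They called a formula \emph{balanced} if it has equally many variables of the two kinds. Their main results for 3-SAT state that the balanced problem is $\Pi_2^P$-complete if $(s_1,s_2,t_1,t_2)$ is $(2,2,2,2)$ or $(1,1,2,2)$. Without balance, they also obtained $(1,1,2,1)$ and $(1,1,1,2)$, as well as four NP-complete cases. D\"ocker~\cite{docker} extended the two balanced results to monotone formulas, using gadgets found in part by computer search. To our knowledge, these are the strongest results on the balanced problem.

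In this paper, we classify the balanced problem for every clause width $k\ge3$ and every quadruple in which universal variables appear at all. We do so for general formulas and for monotone formulas (Theorem~\ref{thm:main}). Each hard region is described by explicit inequalities, and every case outside it is in P. For example, \textsc{Balanced Monotone} $\forall\exists$ $k$-SAT-$(1,1,2,1)$ is $\Pi_2^P$-complete for every $k\ge3$. Thus three appearances per existential variable suffice, where the balanced results of~\cite{ddls,docker} use four, whereas two appearances put the problem in P. Under balance, adding appearances can also make the problem easier. For instance, \textsc{Balanced} $\forall\exists$ 3-SAT is $\Pi_2^P$-complete for $(3,1,2,2)$ and $(4,2,2,2)$, but in P for $(4,1,2,2)$ and $(4,4,2,2)$.

For monotone $\forall\exists$ \textsc{Not-All-Equal} $k$-SAT, let $s\ge1$ and $t$ be the numbers of appearances of each universal and each existential variable. For $k=3$, it is shown in~\cite{ddls} that the problem is $\Pi_2^P$-complete for $(s,t)=(1,3)$ and $(1,4)$, in P for $(1,2)$, and in co-NP for $(s,2)$. We classify all pairs, with and without balance, for every $k\ge3$ (Theorem~\ref{thm:nae}). In particular, the case $(s,2)$ is always in P. The authors of~\cite{ddls} also asked whether their $\Pi_2^P$-complete problems are $\Pi_2^P$-hard to approximate. We show that they all are, within some constant factor.

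The proofs treat hardness and regularity separately. We first build a hard formula in which no literal appears too often. A single completion lemma then makes all counts exact, provided that there is one small yes-instance with sufficiently many clauses. Where no such yes-instance is available, counting imposes enough structure to give an algorithm. Several ingredients are borrowed. The initial gap and the use of universal variables to lengthen clauses come from~\cite{haviv}, and cycles of implications go back to~\cite{tovey}. Adjusting the balance with gadgets that are always true is an idea of~\cite{ddls}, and~\cite{docker} combines several copies of a gadget to supply missing appearances.

Section~\ref{sec:prelim} defines the problems and proves the completion lemma. Sections~\ref{sec:sat} and~\ref{sec:nae} treat $\forall\exists$ $k$-SAT and its not-all-equal variant, respectively. In each of them, we give the gadgets first, the hardness proofs next, and the algorithms last.

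\section{Preliminaries}\label{sec:prelim}

A \emph{$j$-clause} is a disjunction of $j$ literals on $j$ distinct variables. A \emph{formula} is an expression $\Phi=\forall U\,\exists E\,\varphi$, where $\varphi$ is a list of clauses over $U\cup E$, read as a conjunction. We write $|\Phi|$ for the length of the list. A clause may be listed more than once, and each listing counts towards the appearances of its literals.

A clause is \emph{positive} if all its literals are unnegated and \emph{negative} if all are negated. A formula is \emph{monotone} if each clause is positive or negative. In the not-all-equal (NAE) setting, we follow the usual convention that monotone means that all clauses are positive. A formula is \emph{linear} if any two clauses in the list share at most one variable.

A truth assignment \emph{violates} a clause if it makes all its literals false or, in the NAE setting, if it gives all its literals the same value. Otherwise it \emph{satisfies} the clause. Set
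\[
\unsat(\Phi)=\max_{\beta\colon U\to\{T,F\}}\ \min_{\gamma\text{ extends }\beta\text{ to }U\cup E}\ (\text{number of clauses violated by }\gamma).
\]
We call $\Phi$ a \emph{yes-instance} if $\unsat(\Phi)=0$. In the following problems, all parameters are fixed non-negative integers and $k\ge3$.

\medskip
\noindent $\forall\exists$ $k$-SAT-$(s_1,s_2,t_1,t_2)$\\
\textbf{Input.} A formula $\Phi$ of $k$-clauses. For each $u\in U$, the literals $u$ and $\overline u$ appear exactly $s_1$ and $s_2$ times, respectively. For each $y\in E$, the literals $y$ and $\overline y$ appear exactly $t_1$ and $t_2$ times, respectively.\\
\textbf{Question.} Is $\Phi$ a yes-instance?

\medskip
\noindent \textsc{Monotone} $\forall\exists$ NAE-$k$-SAT-$(s,t)$\\
\textbf{Input.} A formula $\Phi$ of positive $k$-clauses with exactly $s$ appearances of each $u\in U$ and exactly $t$ appearances of each $y\in E$.\\
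\textbf{Question.} Is $\Phi$ a yes-instance in the NAE setting?

\medskip
\noindent The prefix \textsc{Balanced} restricts the input to $|U|=|E|$, and the prefix \textsc{Monotone} restricts the first problem to monotone formulas. For the first problem, we write $s=s_1+s_2$ and $t=t_1+t_2$.

\medskip
\noindent\textbf{Gaps.} Let $\mathcal C\in\{\mathrm{NP},\Pi_2^P\}$. A class of formulas is \emph{$\mathcal C$-hard with a gap} if, for some constant $\varepsilon>0$, it is $\mathcal C$-hard to distinguish its yes-instances from its members with $\unsat(\Phi)\ge\varepsilon|\Phi|>0$. It is then $\mathcal C$-hard to approximate $|\Phi|-\unsat(\Phi)$ within some constant factor. A problem is \emph{$\mathcal C$-complete with a gap} if it also belongs to $\mathcal C$. Our reductions start from the following results.

\begin{thm}\label{thm:known}
There is a constant $B$ such that the formulas with at most three literals per clause and at most $B$ appearances per variable are $\Pi_2^P$-hard with a gap~\cite[Theorem 1.1]{haviv}. Those among them with $U=\emptyset$ are {\rm NP}-hard with a gap~\cite{feige,py}.
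\end{thm}

\noindent After deleting tautologies, repeated literals, and unused variables, we may assume that each clause in Theorem~\ref{thm:known} is a $1$-, $2$-, or $3$-clause and that each variable appears.

\medskip
\noindent\textbf{Padding gadgets.} Fix one of the three problems defined above that do not require balance. The \emph{quota} of a literal is the number of appearances that the problem prescribes for it. For \textsc{Monotone} $\forall\exists$ $k$-SAT, there are two \emph{types} of literals, unnegated and negated. For the other two problems, all literals have the same type. A formula is \emph{admissible} if
\begin{enumerate}[label=(\roman*),noitemsep]
\item each clause is a $j$-clause for some $1\le j\le k$,
\item the literals of each clause have a common type, called the type of the clause, and
\item no literal appears more often than its quota.
\end{enumerate}
Let $a,b\ge1$. Consider an admissible yes-instance $S$ with $a$ universal and $b$ existential variables, some of which may be unused. Let $w_\tau$ be the sum of the quotas of the literals of type $\tau$ over these $a+b$ variables. We call $S$ an \emph{$(a,b)$-padding gadget} if, for each type $\tau$, it has more than $w_\tau/k$ clauses of type $\tau$.

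\begin{lem}[Completion]\label{lem:completion}
Let $S$ be a fixed $(a,b)$-padding gadget. There is a constant $L\ge1$ such that every non-empty admissible formula $\Psi$ of $k$-clauses can be transformed in polynomial time into an instance $\Psi^*$ of the problem with
\[
\unsat(\Psi^*)=L\cdot\unsat(\Psi),\qquad |\Psi^*|=O(|\Psi|),
\]
in which the numbers of universal and existential variables have ratio $a:b$. If neither $\Psi$ nor $S$ repeats a $k$-clause, then $\Psi^*$ repeats no clause.
\end{lem}

\begin{proof}
Delete the unused variables of $\Psi$, and let $n\le k|\Psi|$ be the number of remaining variables. Let $N$ be the least integer such that $N\ge nw_\tau$ for each $\tau$ and $k$ divides $N+n$. Set $m_\tau=(N+n)w_\tau/k$. We proceed in three steps.
\begin{enumerate}
\item Take the disjoint union of $\Psi$ and $N$ copies of $S$. Add unused variables until there are $(N+n)a$ universal and $(N+n)b$ existential variables. The copies of $S$ contain at least $N(w_\tau+1)/k\ge m_\tau$ clauses of type $\tau$, while $\Psi$ contains at most $nw_\tau/k\le m_\tau$. We can therefore delete clauses from the copies of $S$ until exactly $m_\tau$ clauses of each type $\tau$ remain in total. Call the result $\Theta$.

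\item Say that a $j$-clause $C$ of $\Theta$ has $f(C)=k-j$ \emph{vacancies}. The quotas of the literals of type $\tau$ sum to $km_\tau$. Hence the number of vacancies in clauses of type $\tau$ equals the number of missing appearances of literals of type $\tau$. Fix a bijection between the two, and let $\ell_{C,1},\dots,\ell_{C,f(C)}$ be the literals assigned to $C$. Let $\widehat C$ be the multiset consisting of these literals and those of $C$.

Let $D$ be the largest quota. Each literal occurs at most $D$ times in all the multisets together, so at most $D$ clauses have the same multiset. Choose numbers $c(C)\in\{1,\dots,D\}$ such that clauses with the same multiset receive different numbers.

\item Let $L=2kD$. Take disjoint copies $\Theta^{(i)}$ of $\Theta$ for $i\in\mathbb Z_L$. For each clause $C$, with $f=f(C)$ and $c=c(C)$, replace $C^{(i)}$ by
\[
C^{(i)}\vee\ell_{C,1}^{(i+c)}\vee\ell_{C,2}^{(i+2c)}\vee\dots\vee\ell_{C,f}^{(i+fc)}.
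\]
The resulting formula is $\Psi^*$.
\end{enumerate}

Since $fc<L/2$, the superscripts $i,i+c,\dots,i+fc$ are distinct. So every clause of $\Psi^*$ is a $k$-clause, and its literals have a common type. Each map $i\mapsto i+jc$ permutes $\mathbb Z_L$, so each copy of a literal gains exactly its missing number of appearances. Thus $\Psi^*$ is an instance with the required ratio, and $|\Psi^*|=L\sum_\tau m_\tau=O(|\Psi|)$.

The clauses of $\Psi$ have no vacancies, so $\Psi^*$ contains $L$ unchanged, variable-disjoint copies of $\Psi$. Each other clause contains a clause of a copy of $S$, and adding literals to a satisfied clause leaves it satisfied. For any values of the universal variables, each copy of $S$ can be satisfied using its own existential variables. Hence $\unsat(\Psi^*)=L\cdot\unsat(\Psi)$.

Finally, a clause of $\Psi^*$ determines $\widehat C$ and the set $\{i,i+c,\dots,i+fc\}$. As $fc<L/2$, this set determines $i$ and $f$, and also $c$ if $f\ge1$. If $f\ge1$, then $\widehat C$ and $c$ identify the entry $C$ in the list of $\Theta$. If $f=0$, then $\widehat C$ alone does so, provided that no $k$-clause is repeated in $\Psi$ or $S$.
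\end{proof}

\section{Complexity of balanced and unbalanced versions of $\forall\exists$ $k$-SAT-$(s_1,s_2,t_1,t_2)$}\label{sec:sat}

When $t_1,t_2\ge1$, write $\sigma_i=s_i/t_i$. The classification uses the conditions
\begin{gather}
s+t<k\bigl(\max\{t_1,t_2\}+\min\{s_1,s_2,t_1,t_2\}\bigr),\label{eq:bal}\\
\sigma_i<k-2+\min\{1,(k-1)\sigma_j\}\quad\text{for both }(i,j)\in\{(1,2),(2,1)\}.\label{eq:mon}
\end{gather}

\begin{thm}\label{thm:main}
Let $k\ge3$ and $s_1+s_2\ge1$. Consider the following versions of $\forall\exists$ $k$-{\rm SAT}-$(s_1,s_2,t_1,t_2)$, each with its condition.
\begin{enumerate}[label={\rm(\alph*)},noitemsep]
\item The problem itself and its \textsc{Monotone} version: $t_1t_2\ge2$.
\item The \textsc{Balanced} version: $t_1t_2\ge2$ and \eqref{eq:bal}.
\item The \textsc{Balanced Monotone} version: $t_1t_2\ge2$ and \eqref{eq:mon}.
\end{enumerate}
If the condition fails, the problem is in {\rm P}. If it holds, the problem is $\Pi_2^P$-complete with a gap when $s_1s_2>0$, and {\rm NP}-complete with a gap when $s_1s_2=0$. Hardness holds for formulas without repeated clauses, except possibly in {\rm(c)} when $k=3$.
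\end{thm}

\subsection{Padding gadgets}

Let $t_1,t_2\ge1$. We use four monotone blocks, each with one existential variable $y$. All other variables are universal, and different blocks have disjoint sets of variables.
\begin{itemize}[noitemsep]
\item $P^+$ consists of $t_1$ copies of $(y)$.
\item $P^-$ consists of $t_2$ copies of $(\overline y)$.
\item $P_1$ consists of $\min\{s_1,t_1\}$ copies of $(y\vee u)$ and $\min\{s_2,t_2\}$ copies of $(\overline y\vee\overline u)$.
\item $P_2$ is defined only if $2s_2\le t_2$. It consists of $\min\{s_1,t_1\}$ copies of $(y\vee u\vee v)$, and $s_2$ copies of each of $(\overline y\vee\overline u)$ and $(\overline y\vee\overline v)$.
\end{itemize}
All four are admissible. They are yes-instances, as we can set $y$ to $T$, $F$, $\overline u$, and $\overline u\wedge\overline v$, respectively.

\begin{lem}\label{lem:pad-a}
If $t_1,t_2\ge1$, then $\forall\exists$ $k$-{\rm SAT}-$(s_1,s_2,t_1,t_2)$ and its monotone version have a padding gadget.
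\end{lem}

\begin{proof}
Let $h=s+1$. Take $h$ copies of $P^+$, $h$ copies of $P^-$, and one unused universal variable. Then $ht_i>(s_i+2ht_i)/k$ for $i\in\{1,2\}$, as required for the monotone version. Adding the two inequalities gives the other claim.
\end{proof}

\begin{lem}\label{lem:pad-b}
If $t_1,t_2\ge1$ and \eqref{eq:bal} holds, then $\forall\exists$ $k$-{\rm SAT}-$(s_1,s_2,t_1,t_2)$ has an $(a,a)$-padding gadget for some $a$ that repeats no $k$-clause.
\end{lem}

\begin{proof}
We may negate all universal literals or all existential literals, so assume that $s_1\ge s_2$ and $t_1\ge t_2$. Let $q$ be the number of clauses of $P_1$. If $t_1>(s+t)/k$, then $P^+$ together with an unused universal variable is a $(1,1)$-padding gadget. If $q>(s+t)/k$, then $P_1$ is one. Suppose that neither inequality holds.

If $s_1\ge t_1$, then $q=t_1+\min\{s_2,t_2\}$, which exceeds $(s+t)/k$ by \eqref{eq:bal}. Hence $s_2\le s_1<t_1$, and
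\[
s+t=t_1+q+\max\{s_2,t_2\}.
\]
The last summand is at most $t_1$, so all three summands are at most $(s+t)/k$. Therefore $k=3$ and the three summands are equal. This gives $t_1=t_2=s$, and $s_2\ge1$ because $s_1<t_1$.

Now take the clause $(y\vee\overline u\vee\overline v)$, together with $s_1$ copies of $(\overline y\vee u)$ and $s_2$ copies of $(\overline y\vee v)$. This formula is admissible and is satisfied by $y=u\wedge v$. Adding a copy of $P^+$, we obtain two variables of each kind and $2s+1>2(s+t)/3$ clauses.
\end{proof}

\begin{lem}\label{lem:pad-c}
If $t_1,t_2\ge1$ and \eqref{eq:mon} holds, then \textsc{Monotone} $\forall\exists$ $k$-{\rm SAT}-$(s_1,s_2,t_1,t_2)$ has an $(a,a)$-padding gadget for some $a$.
\end{lem}

\begin{proof}
By negating all literals if necessary, assume that $\sigma_1\ge\sigma_2$. If a block has $m_1$ positive and $m_2$ negative clauses, call $(m_1/t_1,m_2/t_2)$ its \emph{yield}. With $\mu=\min\{\sigma_1,1\}$, the yields of $P^+$, $P^-$, $P_1$, and $P_2$ are
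\[
(1,0),\qquad(0,1),\qquad(\mu,\min\{\sigma_2,1\}),\qquad(\mu,2\sigma_2).
\]
It suffices to mix blocks in rational proportions so that there is on average at most one universal variable per block, and the average yield exceeds
\[
\Bigl(\frac{1+\sigma_1}{k},\frac{1+\sigma_2}{k}\Bigr)
\]
in both coordinates. Indeed, clearing denominators and adding unused universal variables then gives the gadget. There are four cases.

\emph{Case 1: $\sigma_1+\sigma_2<k-2$.} The coordinates of the target sum to less than $1$, so a mixture of $P^+$ and $P^-$ works.

\emph{Case 2: $\sigma_2>1/(k-1)$.} By \eqref{eq:mon}, we have $1/(k-1)<\sigma_i<k-1$ for both $i$. This is equivalent to $\min\{\sigma_i,1\}>(1+\sigma_i)/k$, so $P_1$ alone works.

\emph{Case 3: $k=3$ and $\sigma_1=\sigma_2=1/2$.} Take two copies of $P_2$, two of $P^+$, and one of $P^-$. These five blocks have four universal variables. Their average yield is $(3/5,3/5)$, and the target is $(1/2,1/2)$.

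\emph{Case 4: none of the above.} Then $\sigma_2\le1/(k-1)\le1/2$, so $P_2$ is defined. For $0\le\lambda\le1/2$, mix $P_2$, $P^-$, and $P_1$ in proportions $\lambda$, $\lambda$, and $1-2\lambda$. There is on average one universal variable per block, and the average yield is $((1-\lambda)\mu,\ \sigma_2+\lambda)$. The second coordinate exceeds its target exactly if
\[
\lambda>\lambda_0:=\frac{1-(k-1)\sigma_2}{k}\in[0,1/3].
\]
Since $1-\lambda_0=(k-1)(1+\sigma_2)/k$, a rational $\lambda$ slightly larger than $\lambda_0$ works provided that
\begin{equation}\label{eq:need}
\mu(k-1)(1+\sigma_2)>1+\sigma_1.
\end{equation}
If $\sigma_1\ge1$, then \eqref{eq:need} follows from \eqref{eq:mon}. If $\sigma_1<1$, then $k-2\le\sigma_1+\sigma_2<3/2$. So $k=3$ and $\sigma_2\ge1-\sigma_1>0$, and \eqref{eq:need} reads $\sigma_1(1+2\sigma_2)>1$. We have
\[
\sigma_1(1+2\sigma_2)\ge(1-\sigma_2)(1+2\sigma_2)=1+\sigma_2(1-2\sigma_2)\ge1.
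\]
Equality throughout requires $\sigma_1=\sigma_2=1/2$, which is Case 3. Hence \eqref{eq:need} holds.
\end{proof}

\subsection{Hardness}

\begin{proposition}\label{prop:core}
Let $s\ge1$ and $t_1t_2\ge2$. The admissible monotone formulas of pairwise distinct $k$-clauses are $\Pi_2^P$-hard with a gap if $s_1s_2>0$, and {\rm NP}-hard with a gap if $s_1s_2=0$.
\end{proposition}

\begin{proof}
By negating all literals if necessary, assume that $t_1\ge2$ and $t_2\ge1$. Let $\Phi$ be a formula as in Theorem~\ref{thm:known}, without universal variables if $s_1s_2=0$. Construct $\Psi$ as follows.
\begin{enumerate}
\item For a variable $x$ with $d$ appearances, let $x_0=x$ keep its quantifier, and introduce existential variables $x_1,\dots,x_d,x_0',\dots,x_d'$. For $1\le j\le d$, replace the literal at the $j$-th appearance of $x$ by $x_j$ if it is unnegated, and by $x_j'$ if it is negated. With indices modulo $d+1$, add the clauses
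\[
R(x)=\bigwedge_{j=0}^{d}(x_j\vee x_j')\wedge(\overline{x_j'}\vee\overline{x_{j+1}}).
\]
\item Extend each positive clause to a $k$-clause by adding \emph{fillers}. If $s_1\ge1$, each filler is a new universal variable. If $s_1=0$, each filler is a new existential variable $z$, for which we also add the clause $(\overline z\vee\overline{u_1}\vee\dots\vee\overline{u_{k-1}})$ with new universal variables $u_1,\dots,u_{k-1}$. Extend the negative clauses in the same way, with all signs reversed and $s_2$ in place of $s_1$.
\end{enumerate}
Each existential variable appears at most twice unnegated and at most once negated. Each universal variable of $\Phi$ appears once with each sign. Each new universal variable appears once, with a sign whose quota is positive. So $\Psi$ is admissible and monotone, and $|\Psi|=O(|\Phi|)$. Every clause either has a private universal variable, has a filler that appears with that sign nowhere else, or comes from a $3$-clause of $\Phi$ without extension. Clauses of the last kind are pairwise disjoint. Hence no clause is repeated.

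If $R(x)$ is satisfied and $x_j$ is false, then $x_j'$ is true and $x_{j+1}$ is false. It follows that $R(x)$ is satisfied if and only if $x_j=x$ and $x_j'=\overline x$ for all $j$.

First, suppose that $\Phi$ is a yes-instance. Given values of the universal variables of $\Psi$, satisfy $\Phi$, set $x_j=x$ and $x_j'=\overline x$, and set each existential filler so that its additional clause is satisfied. This satisfies $\Psi$.

Second, let $\beta$ attain the maximum in $\unsat(\Phi)$. Extend $\beta$ so that every appearance of a new universal variable is false, and take any further extension that violates $\nu$ clauses of $\Psi$. An existential filler that is true has its additional clause violated, and flipping it repairs this clause while violating at most one other. So we may assume that all fillers are false. If a clause $C$ of $\Phi$ is violated by the values of the variables $x_0$, then its image in $\Psi$ is violated, or a clause of $R(x)$ is violated for some $x$ in $C$. Each violated clause of $\Psi$ accounts for at most $B$ clauses $C$ in this way. Thus $\unsat(\Psi)\ge\unsat(\Phi)/B$.
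\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} when the condition holds]
All the problems are in $\Pi_2^P$. If $s_1s_2=0$, it suffices to consider the assignment to $U$ that makes every universal appearance false, so they are in NP. For hardness, apply Lemma~\ref{lem:completion} to the formulas of Proposition~\ref{prop:core}, using the gadget of Lemma~\ref{lem:pad-a}, \ref{lem:pad-b}, or~\ref{lem:pad-c} for (a), (b), or (c), respectively. These gadgets repeat a $k$-clause only if $k=3$ and $P_2$ is used.
\end{proof}

\noindent\textbf{Remark.} The block $P_2$ repeats no $3$-clause if $s_1,s_2\le1$, and it is not used for $(2,2,2,2)$. So clauses are pairwise distinct in these cases of (c) as well. They include $(1,1,2,1)$ and the two quadruples of~\cite{docker}, where distinct clauses are required. We do not determine the whole hard region in (c) for $k=3$ when repetition is forbidden.

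\subsection{Cases solvable in polynomial time}

For $t\le2$, membership in co-NP was noted in~\cite{haviv}. The following argument uses the familiar graph of a formula with two appearances per variable (see~\cite{johannsen}). A related result is that quantified formulas are tractable if \emph{all} variables appear at most twice~\cite{oijid}. Here the universal variables are unrestricted.

\begin{proposition}\label{prop:two}
If $t_1t_2\le1$, then $\forall\exists$ $k$-{\rm SAT}-$(s_1,s_2,t_1,t_2)$ is in {\rm P}.
\end{proposition}

\begin{proof}
If $t_1t_2=0$, the answer is yes exactly if each clause contains an existential variable. Let $t_1=t_2=1$. Form the multigraph $G$ whose vertices are the clauses and in which each existential variable is an edge joining its two clauses. Choosing the value of this variable amounts to directing the edge towards the clause that it satisfies.

Fix values for $U$ and a component $H$ of $G$. If $H$ has a cycle, it can be oriented so that every vertex has an incoming edge. If $H$ is a tree and one of its clauses has a true universal literal, direct all edges away from that clause. If $H$ is a tree without such a clause, there are too few edges to satisfy all its clauses. Hence the answer is no exactly if some component is a tree whose universal literals include no complementary pair.
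\end{proof}

The next lemma combines Lewis's test for renamable Horn formulas~\cite{lewis} with the tractability of quantified Horn formulas~\cite{kks}.

\begin{lem}\label{lem:horn}
There is a polynomial-time algorithm that rejects every no-instance and accepts every yes-instance for which some truth assignment makes exactly one literal of each clause true.
\end{lem}

\begin{proof}
Look for a truth assignment $\gamma$ that makes at most one literal of each clause true. This is an instance of 2-SAT. If there is none, reject. Otherwise, interchange $x$ and $\overline x$ for every variable $x$ with $\gamma(x)=F$. This preserves the answer and yields a Horn formula, whose satisfying assignments are closed under coordinatewise conjunction. Every assignment to $U$ is a conjunction of assignments that set at most one variable to $F$. It therefore suffices to test these $|U|+1$ assignments, and each test is an instance of Horn satisfiability.
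\end{proof}

\begin{proposition}\label{prop:easy-b}
If \eqref{eq:bal} fails, then \textsc{Balanced} $\forall\exists$ $k$-{\rm SAT}-$(s_1,s_2,t_1,t_2)$ is in {\rm P}.
\end{proposition}

\begin{proof}
Let $\Phi$ be an instance with $|U|=|E|=p$, so that $|\Phi|=p(s+t)/k$. Set $r=\max\{t_1,t_2\}+\min\{s_1,s_2\}$. The right-hand side of \eqref{eq:bal} is $k\min\{t,r\}$, so $|\Phi|\ge pt$ or $|\Phi|\ge pr$.

First, suppose that $|\Phi|\ge pt$. If some clause has no existential variable, the answer is no. Otherwise each clause has exactly one. The answer is then no exactly if, for some $y\in E$, there are a clause containing $y$ and a clause containing $\overline y$ whose universal literals together include no complementary pair.

Second, suppose that $|\Phi|\ge pr$ and that $\Phi$ is a yes-instance. Set each universal variable so that only $\min\{s_1,s_2\}$ of its appearances are true, and extend this to a satisfying assignment. At most $pr\le|\Phi|$ appearances are true in total, so each clause has exactly one true literal. Hence the algorithm of Lemma~\ref{lem:horn} decides the problem.
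\end{proof}

\begin{proposition}\label{prop:easy-c}
If $t_1,t_2\ge1$ and \eqref{eq:mon} fails, then \textsc{Balanced Monotone} $\forall\exists$ $k$-{\rm SAT}-$(s_1,s_2,t_1,t_2)$ is in {\rm P}.
\end{proposition}

\begin{proof}
By symmetry, assume that \eqref{eq:mon} fails for $(i,j)=(1,2)$. An instance with $|U|=|E|=p\ge1$ has $pt_1(1+\sigma_1)/k$ positive clauses and $pt_2(1+\sigma_2)/k$ negative clauses.

First, suppose that $\sigma_1\ge k-1$. Then there are at least $pt_1$ positive clauses. If one of them has no existential variable, the answer is no, so assume that each has exactly one. We claim that the answer is no if and only if there is a negative clause $C$ such that each existential variable $y$ of $C$ lies in a positive clause $C_y$ sharing no universal variable with $C$. This can be checked in polynomial time.

If $C$ exists, set its universal variables to $T$ and all other universal variables to $F$. Each $C_y$ forces $y=T$, and so $C$ is violated. Conversely, take an assignment to $U$ with no satisfying extension. Set $y\in E$ to $T$ exactly if it lies in a positive clause $C_y$ whose universal variables are all false. This satisfies the positive clauses, so some negative clause $C$ has only true variables. This clause has the stated property.

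Second, suppose that $\sigma_1\ge k-2+(k-1)\sigma_2$, and consider a yes-instance. Take a satisfying assignment in which all universal variables are false, and let $\alpha p$ existential variables be true. Counting the true appearances in positive and in negative clauses gives
\[
\alpha\ge\frac{1+\sigma_1}{k}\qquad\text{and}\qquad\sigma_2+1-\alpha\ge\frac{1+\sigma_2}{k}.
\]
Our assumption says that the sum of the left-hand sides is at most the sum of the right-hand sides. So both inequalities are equalities, and each clause has exactly one true literal. Again, Lemma~\ref{lem:horn} applies.
\end{proof}

Propositions~\ref{prop:two}, \ref{prop:easy-b}, and~\ref{prop:easy-c} complete the proof of Theorem~\ref{thm:main}.

\medskip
\noindent\textbf{Remark.} If $s=0$, the universal variables play no role and the problem is unquantified. For $k=3$ without monotonicity, every instance is satisfiable if $t_1t_2=0$ or $t\le3$~\cite{tovey}. All other pairs $(t_1,t_2)$ are NP-complete. This is known for $(2,2)$, $(3,1)$, and $(1,3)$~\cite{berman,darmann}, and Lemmas~\ref{lem:completion} and~\ref{lem:pad-a} extend it to larger pairs. Thus the problem \textsc{Balanced} $\forall\exists$ 3-SAT-$(s_1,s_2,t_1,t_2)$ of~\cite{ddls} is now classified for every quadruple. We make no claim for $s=0$ when $k>3$ or when the formula is monotone.

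\section{Complexity of \textsc{Monotone} $\forall\exists$ NAE-$k$-SAT-$(s,t)$}\label{sec:nae}

In this section, violation is meant in the NAE sense unless stated otherwise.

\begin{thm}\label{thm:nae}
Let $k\ge3$ and $s\ge1$.
\begin{enumerate}[label={\rm(\alph*)},noitemsep]
\item \textsc{Monotone} $\forall\exists$ {\rm NAE}-$k$-{\rm SAT}-$(s,t)$ is $\Pi_2^P$-complete with a gap if $t\ge3$, and in {\rm P} otherwise.
\item Its \textsc{Balanced} version is $\Pi_2^P$-complete with a gap if $t\ge3$ and $s<(k-1)t$, and in {\rm P} otherwise.
\end{enumerate}
Hardness holds for formulas without repeated clauses, except possibly in {\rm(b)} when $k=3$ and $t=2s\ge6$.
\end{thm}

\subsection{Padding gadgets}

\begin{lem}\label{lem:pad-nae}
Let $s\ge1$ and $t\ge3$. Then \textsc{Monotone} $\forall\exists$ {\rm NAE}-$k$-{\rm SAT}-$(s,t)$ has a padding gadget. If $s<(k-1)t$, it has an $(a,a)$-padding gadget for some $a$.
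\end{lem}

\begin{proof}
Let $Q$ consist of $t$ copies of $(y'\vee y'')$, where both variables are existential. For the first claim, take $h=s+1$ disjoint copies of $Q$ and one unused universal variable, and note that $ht>(s+2ht)/k$.

Now let $s<(k-1)t$. If $(k-1)s>t$, then $\min\{s,t\}>(s+t)/k$. So $\min\{s,t\}$ copies of $(y\vee u)$, with $y$ existential and $u$ universal, form a $(1,1)$-padding gadget. If $2s<(k-2)t$, then $t>2(s+t)/k$. So $Q$ with two unused universal variables is a $(2,2)$-padding gadget.

Otherwise, $(k-2)t/2\le s\le t/(k-1)$, which forces $k=3$ and $t=2s$. In particular, $s\ge2$. With universal variables $u_1,u_2,u_3$ and an existential variable $y$, take $s-1$ copies of $(y\vee u_1\vee u_2)$ and one copy of each of $(y\vee u_1\vee u_3)$ and $(y\vee u_2\vee u_3)$. These clauses are admissible, and they are satisfied by giving $y$ the value opposite to the majority of $u_1,u_2,u_3$. Adding $Q$, we obtain three variables of each kind and $3s+1>3(s+t)/3$ clauses.
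\end{proof}

\subsection{Hardness}

The usual reduction from SAT to NAE-SAT adds one variable to all clauses. To keep appearances bounded, we spread this variable over an expander, as in~\cite{py}. We use the following fact~\cite[Lemma 2.2]{haviv}. Given $m$, one can construct in polynomial time a $14$-regular graph with at least $m$ and at most $O(m)$ vertices in which every set $X$ of at most half the vertices is left by at least $|X|$ edges.

\begin{lem}\label{lem:nae-gap}
There is a constant $B'$ for which the following class is $\Pi_2^P$-hard with a gap in the {\rm NAE} setting. Each clause has two or three literals, possibly equal but never complementary, and each variable appears at least twice and at most $B'$ times.
\end{lem}

\begin{proof}
Let $\Phi$ be as in Theorem~\ref{thm:known}. Violation in $\Phi$ and in the formula $\Phi_1$ below is meant in the ordinary sense.
\begin{enumerate}
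\item Make each universal variable $x$ existential. Introduce universal variables $x^1,x^2$ and the four $3$-clauses that express $x=x^1\oplus x^2$. Repeat literals so that each clause has exactly three, and call the result $\Phi_1$.
\item Take an expander as above for $m=|\Phi_1|$, and identify the clauses of $\Phi_1$ with distinct vertices. Introduce an existential variable $f_g$ for each vertex $g$, and the clause $(f_g\vee\overline{f_{g'}})$ for each edge $gg'$ with $g\ne g'$. Replace each clause $C=(\ell_1\vee\ell_2\vee\ell_3)$ of $\Phi_1$ by
\[
(\ell_1\vee\ell_2\vee z_C)\wedge(\overline{z_C}\vee\ell_3\vee f_C),
\]
where $z_C$ is a new existential variable. Call the result $\Phi_2$.
\end{enumerate}
Then $|\Phi_2|=O(|\Phi|)$ and the number of appearances is bounded. An edge clause is satisfied exactly if $f_g=f_{g'}$. Some value of $z_C$ satisfies both clauses for $C$ exactly if $\ell_1,\ell_2,\ell_3,f_C$ are not all equal. If $\Phi$ is a yes-instance, then so is $\Phi_1$, and setting all $f_g$ to $F$ shows that $\Phi_2$ is one too.

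Now let $\beta$ attain the maximum in $\unsat(\Phi)$. Set $x^1=\beta(x)$ and $x^2=F$, and take any extension that violates $\nu$ clauses of $\Phi_2$. Reversing the values of all variables changes neither $\nu$ nor any $x^1\oplus x^2$. So we may assume that at most half of the $f_g$ are true, while still $x^1\oplus x^2=\beta(x)$ for all $x$.

By expansion, the number of true $f_g$ is at most the number of violated edge clauses. If a clause $C$ of $\Phi_1$ is violated, then $f_C$ is true or one of the two clauses for $C$ is violated. Thus at most $\nu$ clauses of $\Phi_1$ are violated. Each formerly universal $x$ with $x\ne\beta(x)$ accounts for one of these, and resetting it to $\beta(x)$ affects at most $B$ clauses of $\Phi$. Hence $\unsat(\Phi)\le B\nu$.

Finally, list each clause of $\Phi_2$ twice, so that every variable appears at least twice.
\end{proof}

The next construction adapts the cycle of clauses in~\cite[Theorem 4.1]{ddls}.

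\begin{proposition}\label{prop:nae-core}
For every $k\ge3$, \textsc{Monotone} $\forall\exists$ {\rm NAE}-$k$-{\rm SAT}-$(1,3)$ is $\Pi_2^P$-hard with a gap, even for linear formulas with at least two existential variables in each clause.
\end{proposition}

\begin{proof}
Let $\Phi$ be as in Lemma~\ref{lem:nae-gap}. Construct $\Psi$ as follows.
\begin{enumerate}
\item For a variable $x$ with $d$ appearances, let $r=d$ if $x$ is existential and $r=d+4$ if $x$ is universal. Replace $x$ by existential variables $x_1,x_1',\dots,x_r,x_r'$. With indices modulo $r$, add the \emph{cycle clauses} $(x_j\vee x_j')$ and $(x_j'\vee x_{j+1})$ for all $j$. Assign the last $d$ indices to the $d$ appearances of $x$.
\item Replace each clause $C$ by two clauses $C^+$ and $C^-$. An unnegated appearance of $x$ with index $j$ contributes $x_j$ to $C^+$ and $x_j'$ to $C^-$. A negated one contributes $x_j'$ to $C^+$ and $x_j$ to $C^-$.
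\item For each universal variable $x$ of $\Phi$, add the clauses
\[
K_x=(x_2\vee x_3),\qquad(x_1\vee x_3'\vee x_4'),\qquad(x_4\vee x_1'\vee x_2').
\]
\item Extend every clause to a $k$-clause with new universal variables, each of which is used once.
\end{enumerate}
Each existential variable lies in two cycle clauses and exactly one other clause. Each cycle has length $2r\ge4$, and no clause from Step 2 or 3 contains two variables that are adjacent on a cycle. So $\Psi$ is a linear instance of the required form, and $|\Psi|=O(|\Phi|)$.

First, suppose that $\Phi$ is a yes-instance, and fix values for the universal variables of $\Psi$. For each universal variable $x$ of $\Phi$, pick one of the variables added to $K_x$ in Step 4, and give $x$ the opposite value. Extend this to a satisfying assignment for $\Phi$, and set $x_j=x$ and $x_j'=\overline x$ for all $x$ and $j$. This satisfies all clauses of $\Psi$.

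Second, let $\beta$ attain the maximum in $\unsat(\Phi)$. Set the variables added in Step 4 to $T$ in the clauses $(x_j'\vee x_{j+1})$, to $\overline{\beta(x)}$ in $K_x$, and to $F$ elsewhere. Take any extension that violates $\nu$ clauses. Call $x$ \emph{consistent} if its cycle clauses are satisfied, and so is $K_x$ if $x$ is universal.

The cycle clauses now express $x_j\vee x_j'$ and $\overline{x_j'}\vee\overline{x_{j+1}}$ in the ordinary sense. As in Proposition~\ref{prop:core}, a consistent variable $x$ therefore has $x_j=x_1$ and $x_j'=\overline{x_1}$ for all $j$. If it is universal, then $K_x$ also gives $x_1=\beta(x)$.

Extend $\beta$ by giving each existential variable $x$ of $\Phi$ the value of $x_1$. Suppose that all variables of a clause $C$ are consistent and that $C^+$ and $C^-$ are satisfied. Then each of $C^+$ and $C^-$ has a true existential variable, so $C$ has a true literal and a false literal. Each violated clause of $\Psi$ thus accounts for at most $B'$ violated clauses of $\Phi$. Hence $\unsat(\Psi)\ge\unsat(\Phi)/B'$.
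\end{proof}

The formulas of Proposition~\ref{prop:nae-core} are admissible whenever $s\ge1$ and $t\ge3$, and they repeat no clause. Lemmas~\ref{lem:completion} and~\ref{lem:pad-nae} now give the hardness statements of Theorem~\ref{thm:nae}. Only the last gadget in Lemma~\ref{lem:pad-nae} can repeat a $k$-clause, and it does so only if $s\ge3$. Membership in $\Pi_2^P$ is clear.

\medskip
\noindent\textbf{Remark.} For $k=3$, Proposition~\ref{prop:nae-core} is the gap version of~\cite[Theorem 4.1]{ddls}. Adding one more clause $(x_j\vee x_j'\vee u)$ for each $x$ and $j$, each with a new universal variable $u$, preserves yes-instances and the gap. This gives the gap version of~\cite[Proposition 4.1]{ddls}, which concerns $(s,t)=(1,4)$ with at most one universal variable per clause. Together with Theorem~\ref{thm:main}, it follows that every problem proved $\Pi_2^P$-complete in~\cite{ddls} is $\Pi_2^P$-hard to approximate within some constant factor.

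\subsection{Cases solvable in polynomial time}

\begin{proposition}\label{prop:nae-two}
If $t\le2$, then \textsc{Monotone} $\forall\exists$ {\rm NAE}-$k$-{\rm SAT}-$(s,t)$ is in {\rm P}.
\end{proposition}

\begin{proof}
If $t\le1$, the answer is yes exactly if each clause contains an existential variable. For $t=2$, form the multigraph $G$ as in Proposition~\ref{prop:two}. We show that the answer is no if and only if some component of $G$ is a tree in which no universal variable appears in both classes of the bipartition.

First, let $H$ be such a component. Set the universal variables in one class to $T$ and those in the other class to $F$. Each clause in the first class needs an incident false edge, and each clause in the second class needs an incident true edge. An edge meets only one of these needs, and $H$ has fewer edges than vertices. So the answer is no.

Second, suppose that the answer is no. Then there are an assignment to $U$ and a component $H$ whose clauses cannot all be satisfied. Choose a spanning tree of $H$ with root $C_0$, and give arbitrary values to the edges outside it. Working from the leaves upwards, choose the value of the parent edge of each clause other than $C_0$ so as to satisfy that clause. Under the resulting assignment $\gamma$, the only violated clause of $H$ is $C_0$. By symmetry, assume that all its variables are true.

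Let $C_0,C_1,\dots,C_j$ be any path in $H$. We claim that, after the values of its edges are flipped, $C_j$ is the only violated clause of $H$, with all variables true if $j$ is even and all false if $j$ is odd. This follows by induction. Flipping the next edge repairs the current clause and affects only the next clause, which must then be violated since some clause of $H$ always is.

For $j\ge1$, it follows that, under $\gamma$, the last edge of the path differs in value from all the other $k-1\ge2$ variables of $C_j$. So the last edge of a path from $C_0$ is determined by its endpoint. If $H$ had a cycle, possibly formed by two parallel edges, we could follow a shortest path to the cycle and then go around it in either direction. This would give two paths with the same endpoint and different last edges. Hence $H$ is a tree. The claim also shows that universal variables are true in one class of its bipartition and false in the other, so none appears in both.
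\end{proof}

It remains to consider the balanced problem with $s\ge(k-1)t$. Add to each clause its copy with all literals negated. This gives an equivalent instance of \textsc{Balanced} $\forall\exists$ $k$-SAT-$(s,s,t,t)$. Since $2s+2t\ge2kt$, condition \eqref{eq:bal} fails, and Proposition~\ref{prop:easy-b} applies. This completes the proof of Theorem~\ref{thm:nae}.

\end{document}
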